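# A Short Proof of the Tractability Theorem for Asymmetric Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Companeetz, Cifuentes and Abriola proved that, for every family of models, the Asymmetric Shapley Values (ASV) are tractable under Naive Bayes distributions exactly when the Shapley values are tractable under product distributions. We give a simpler, self-contained proof. The original argument treats the root of the network through an intermediate problem, the computation of averages of the model. We remove that reduction by observing that the sum of all the scores is linear in the distribution. The whole vector of ASV is then read off from two vectors of Shapley values, and the model is never evaluated. We also replace their dynamic program for counting equivalent topological orderings with a closed formula.

## Una prueba breve del teorema de tratabilidad de los valores de Shapley asimétricos

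**Resumen.** Companeetz, Cifuentes y Abriola probaron que, para toda familia de modelos, los valores de Shapley asimétricos (ASV) son tratables bajo distribuciones *Naive Bayes* si y solo si los valores de Shapley lo son bajo distribuciones producto. Damos una prueba más simple y autocontenida: como la suma de los puntajes es lineal en la distribución, los ASV se obtienen de dos vectores de valores de Shapley, sin evaluar el modelo ni calcular sus promedios. También damos una fórmula cerrada para contar ordenamientos topológicos equivalentes.

## 1 Introduction

Feature attribution methods explain a prediction by dividing it among the input features. The SHAP score (Lundberg & Lee, 2017) does this with the Shapley values (Shapley, 1953): the features are revealed in a random order, and each one is credited with the change it causes in the expected output. The Asymmetric Shapley Values (ASV) of Frye et al. (2019) allow only the orders that respect a causal graph. In game theory they correspond to the random-order values of Weber (1988), and in particular to the value under precedence constraints of Faigle and Kern (1992).

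The cost of these scores depends on the distribution of the data. Under product distributions the Shapley values are tractable for decision trees and for deterministic and decomposable circuits (Arenas et al., 2023; Van den Broeck et al., 2022). Under Naive Bayes distributions they are NP-hard even for a model that outputs a single feature (Van den Broeck et al., 2022). The main theorem of Companeetz et al. (2026) says that this jump in complexity does not occur for the ASV.

Their proof, the only one we know of, has three parts:

1. For the leaves of the network, it fixes the value of the root, which yields a product distribution.
2. For the root, it writes the score as a difference of two expectations and reduces these to averages of the model under product distributions. It then recovers the averages from Shapley values through a reduction of Van den Broeck et al. (2022).
3. For the converse, it averages over the choice of the root.

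In this paper we keep the ideas of the first and third parts, both due to Companeetz et al., and replace the second part with one line. The sum of the scores is linear in the distribution, so the sum under a Naive Bayes network is a mixture of two sums of Shapley values. The root receives what the leaves do not. The resulting proof has no intermediate computational problem and uses no outside result. It also needs no assumption on the cost of evaluating the models, which the reduction of Van den Broeck et al. does.

## 2 Definitions

Let $X$ be a set of $n$ features. An *entity* is a map $e:X\to\{0,1\}$, and a *model* $M$ assigns a value in $\{0,1\}$ to each entity. We fix $M$ and the entity $e$ to be explained, and omit them from the notation.

A *Bayesian network* $P$ consists of a DAG on $X$ and, for each feature, a rational table giving its distribution conditional on its parents. We also write $P$ for the resulting distribution on entities, and $topos(P)$ for the set of topological orderings of the DAG. A *product distribution* is a network without edges. A *Naive Bayes* network has a *root* $r$, an edge from $r$ to each other feature (the *leaves*), and no further edges.

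Call $S\subseteq X$ *closed* if it contains the parents of all its elements. On closed sets, the characteristic function is

$$\nu_P(S)=\mathbb E_{z\sim P}\big[M(z)\mid z(x)=e(x)\text{ for all }x\in S\big].\tag{1}$$

Since $S$ is closed, the conditioning amounts to setting the features of $S$ as in $e$ and drawing the others from their tables. We use this description also when the condition has probability zero. Remark 1 in the Appendix shows that the theorem equally holds if such inputs are forbidden.

For an ordering $\pi$ of $X$, let $\pi_{<x}$ be the set of features that precede $x$. The *contribution* of $x$ to $\nu_P$ along $\pi\in topos(P)$ is $\nu_P(\pi_{<x}\cup\{x\})-\nu_P(\pi_{<x})$. Both sets in this expression are closed.

**Definition 1 (Asymmetric Shapley Values; Frye et al., 2019).** With the network $P$ as causal graph, the ASV of a feature $x$ is its average contribution,

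$$\phi^{ASV}_P(x)=\frac1{|topos(P)|}\sum_{\pi\in topos(P)}\big[\nu_P(\pi_{<x}\cup\{x\})-\nu_P(\pi_{<x})\big].\tag{2}$$

For a product distribution $Q$ all $n!$ orderings are topological. Eq. (2) is then the Shapley value, which we denote by $\phi^{Shap}_Q(x)$.

Along any one ordering the contributions telescope to $\nu_P(X)-\nu_P(\emptyset)$. Thus every network, including every product distribution, satisfies the classical *efficiency* property:

$$\sum_{x\in X}\phi^{ASV}_P(x)=\mathbb E_{z\sim P}\big[M(e)-M(z)\big].\tag{3}$$

To *compute* a score for a family $\mathcal F$ means to output its $n$ values exactly, given $M\in\mathcal F$, the entity and the network. Asking for one value at a time changes the running time by at most a factor of $n$.

## 3 Theoretical Results

### 3.1 Tractability of ASV

The following is Theorem 1 of Companeetz et al. (2026). Complete proofs are in the Appendix.

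**Theorem 1.** *For every family of models $\mathcal F$, the following are equivalent:*

*(i) The ASV for $\mathcal F$ under Naive Bayes distributions, with the network as causal graph, are computable in polynomial time.*

*(ii) The Shapley values for $\mathcal F$ under product distributions are computable in polynomial time.*

Both reductions are explicit. Let $P$ be a Naive Bayes network whose root $r$ takes the value $c$ with probability $p_c$. Let $P_c$ be the product distribution in which $r$ equals $c$ with certainty and each leaf follows its table for $r=c$. Then $P=\sum_c p_cP_c$, and we will see that

$$\phi^{ASV}_P(x)=\phi^{Shap}_{P_{e(r)}}(x)\qquad\text{for every }x\ne r,\tag{4}$$

$$\sum_{x\in X}\phi^{ASV}_P(x)=\sum_{c}p_c\sum_{x\in X}\phi^{Shap}_{P_c}(x).\tag{5}$$

These equations give $n-1$ of the scores and the sum of all $n$, so they determine the whole vector. The proof does not use that features or outputs are binary. For finite domains and rational outputs, $c$ simply ranges over the domain of the root.

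Eq. (5) is what replaces the passage through averages. That passage also rests on efficiency, but it solves Eq. (3) for the average of $M$, which requires knowing $M(e)$. For this reason Van den Broeck et al. (2022) assume that models can be evaluated in polynomial time. The assumption is harmless for the usual families, but the intermediate step needs it. For instance, let a Boolean formula describe the constant model $1$ if it is satisfiable and the constant model $0$ otherwise. All Shapley values in this family are zero, while its averages are NP-hard to compute. Eq. (5) compares scores directly with scores, so neither $M(e)$ nor any average has to be found.

### 3.2 Equivalence classes of topological sorts

For deeper causal graphs $C$, Companeetz et al. (2026) group the topological orderings $\pi$ according to the set $S=\pi_{<x}$. Let $\Lambda^x_C$ be the set of the resulting classes. Their Proposition 2 states that, when $C$ is a rooted directed tree, the sizes of all classes can be found in time polynomial in $n$ and $|\Lambda^x_C|$. They outline a dynamic program that interleaves the ancestors of $x$ with the unrelated subtrees.

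This result, which is independent of Theorem 1, also has a short proof. The size of a class is a product of two counts, one for each side of $x$, a fact used by van de Wiel et al. (2026). In a tree, both counts are given by the hook length formula (Knuth, 1998).

**Proposition 1.** *Let $C$ be a rooted directed tree. The classes in $\Lambda_C^x$ correspond to the sets $S\subseteq X\setminus\{x\}$ such that $S$ and $S\cup\{x\}$ are closed. Writing $T=X\setminus(S\cup\{x\})$, the class of $S$ has size*

$$\frac{|S|!}{\prod_{y\in S}h_S(y)}\cdot\frac{|T|!}{\prod_{y\in T}h_T(y)},\tag{6}$$

*where $h_Y(y)$ is the number of nodes in the subtree rooted at $y$ of the forest induced by $Y$. All classes and their sizes can be listed in time $|\Lambda^x_C|\cdot\mathrm{poly}(n)$.*

## 4 Conclusions and open questions

Theorem 1 follows from three elementary facts. The position of a feature whose value is already fixed is irrelevant, the sum of the scores is linear in the distribution, and every ordering has exactly one first element. Both reductions pass the model along unchanged and take linear combinations of the answers, so nothing is required of the family $\mathcal F$.

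The argument relies on the features becoming independent once the root is fixed, which fails in deeper trees. There Proposition 1 still applies, but the number of classes can be exponential. We leave open which families of models have tractable ASV on all rooted directed trees.

## References

Arenas, M., Barceló, P., Bertossi, L., & Monet, M. (2023). On the complexity of SHAP-score-based explanations: Tractability via knowledge compilation and non-approximability results. *Journal of Machine Learning Research, 24*(63), 1–58.

Companeetz, E., Cifuentes, S., & Abriola, S. (2026). Beyond Shapley: Efficient computation of asymmetric Shapley values. arXiv:2606.25103.

Derks, J., & Haller, H. (1999). Null players out? Linear values for games with variable supports. *International Game Theory Review, 1*, 301–314.

Faigle, U., & Kern, W. (1992). The Shapley value for cooperative games under precedence constraints. *International Journal of Game Theory, 21*(3), 249–266.

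Frye, C., Rowat, C., & Feige, I. (2019). Asymmetric Shapley values: Incorporating causal knowledge into model-agnostic explainability. arXiv:1910.06358.

Knuth, D. E. (1998). *The art of computer programming, Vol. 3: Sorting and searching* (2nd ed.). Addison-Wesley.

Lundberg, S., & Lee, S.-I. (2017). A unified approach to interpreting model predictions. arXiv:1705.07874.

Shapley, L. S. (1953). A value for n-person games. In *Contributions to the theory of games II* (pp. 307–317). Princeton University Press.

van de Wiel, M. A., Goedhart, J., Jullum, M., & Aas, K. (2026). How important are the genes to explain the outcome – the asymmetric Shapley value as an honest importance metric for high-dimensional features. arXiv:2603.05317.

Van den Broeck, G., Lykov, A., Schleich, M., & Suciu, D. (2022). On the tractability of SHAP explanations. *Journal of Artificial Intelligence Research, 74*, 851–886.

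Weber, R. J. (1988). Probabilistic values for games. In A. E. Roth (Ed.), *The Shapley value* (pp. 101–119). Cambridge University Press.

## A Appendix

**Proof (of Theorem 1).** *(ii) implies (i).* Under $P_{e(r)}$ the root is already set to $e(r)$, so $\nu_{P_{e(r)}}(S)=\nu_P(S\cup\{r\})$ for every $S\subseteq X$. Hence a leaf contributes to $\nu_{P_{e(r)}}$ along an ordering exactly what it contributes to $\nu_P$ once $r$ is moved to the front. Moving $r$ to the front maps the orderings of $X$ onto $topos(P)$ and is $n$-to-one, so averaging gives Eq. (4).

The right-hand side of Eq. (3) is linear in the distribution, and $P=\sum_cp_cP_c$. This gives Eq. (5).

The Shapley values under $P_0$ and $P_1$ therefore yield the ASV of every leaf and the sum of all the ASV. The ASV of the root follows by subtraction.

*(i) implies (ii).* Let $Q$ be a product distribution. For each $r\in X$, let $Q^r$ be the same distribution written as a Naive Bayes network with root $r$, whose leaf tables ignore the root. Then $\nu_{Q^r}$ agrees with $\nu_Q$, and $topos(Q^r)$ consists of the orderings that begin with $r$. These $n$ sets of orderings have equal size and partition all orderings of $X$, so

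$$\phi^{Shap}_Q(x)=\frac1n\sum_{r\in X}\phi^{ASV}_{Q^r}(x).\tag{7}$$

The two reductions make $2$ and $n$ calls respectively, on the same model and entity. They then perform polynomially many arithmetic operations on rationals of polynomial length. ∎

The first paragraph of the proof is an instance of the classical fact that deleting a null player does not change the other Shapley values (see Derks & Haller, 1999).

**Remark 1 (entities of probability zero).** Theorem 1 also holds if both problems accept only entities of positive probability. The calls in Eq. (7) keep the distribution and the entity, and the call in Eq. (4) satisfies $P_{e(r)}(e)\ge P(e)>0$. For $c\neq e(r)$, only the sum of the Shapley values is needed.

Write $\sigma(Q,e)$ for this sum under a product distribution $Q$ at the entity $e$. Let $U$ be the uniform distribution, and let $e'$ give each feature a most likely value under $P_c$. By Eq. (3),

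$$\sigma(P_c,e)=\sigma(P_c,e')+\sigma(U,e)-\sigma(U,e'),$$

and each of the three calls on the right uses an entity of positive probability.

**Proof (of Proposition 1).** Every initial segment of a topological ordering is closed, so the condition on $S$ is necessary. Suppose it holds. An ordering with $\pi_{<x}=S$ lists $S$, then $x$, then $T$, and no edge goes from a later block to an earlier one. It is therefore topological exactly when its restrictions to $S$ and to $T$ are.

The hook length formula states that a forest of rooted directed trees on a node set $Y$ has $|Y|!/\prod_{y\in Y}h_Y(y)$ topological orderings (Knuth, 1998, Section 5.1.4, Exercise 20). Applying it to $S$ and $T$ gives Eq. (6), and in particular the class is nonempty.

To list the sets $S$, scan the features in a topological order. Include each proper ancestor of $x$, exclude $x$ and every feature whose parent was excluded, and branch on both options for all other features. Each branch ends after $n$ decisions in a valid set, and each valid set arises exactly once. Evaluating Eq. (6) takes $O(n)$ operations on integers of $O(n\log n)$ bits. ∎
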